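# Firing-time correlation in the deep layers of weakly noisy feedforward networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The correlation of firing times on a deep layer $m$ is studied for a feedforward network of FitzHugh–Nagumo neurons, $N$ per layer, in which a fraction $p$ of the coupling is all-to-all and the rest is one-to-one. Each neuron emits a single alpha-function current, and there are no intralayer couplings. The noise magnitude $\beta$ is sent to zero with $p/\beta^2$ and $m\beta^2$ fixed, and then $m\beta^2\to\infty$. We prove that in this limit the jitter variance grows linearly with depth, while the correlation converges to a value independent of the input. This value is determined by $N$ Brownian particles with asymmetric collisions, whose one parameter $\kappa$ is given explicitly by the response function of the neuron. For the neuron parameters of Hasegawa [cond-mat/0308043], $\kappa$ changes sign as $p/\beta^2$ increases, and tends to 1 as $p/\beta^2\to\infty$. In this further limit the ordered, rescaled firing times are distributed as the largest eigenvalues of the nested minors of a Gaussian unitary matrix. The correlation is then $(\pi-2)/(3\pi-2)\simeq0.154$ for $N=2$. For large $N$ it is negative and asymptotic to the lowest possible value, $-1/(N-1)$, although every coupling is excitatory and linearization about synchrony predicts $+1$.

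## I. INTRODUCTION

Neurons that share presynaptic partners tend to fire together, and a feedforward network hands this tendency from one layer to the next. It underlies the synfire chain of Abeles [1], the stable pulse packets of Diesmann, Gewaltig and Aertsen [2], and the amplification of weak correlations by pooling [3]. Correlations measured in cortex are nevertheless small [4].

Hasegawa [5] studied the correlation of firing-time jitters in a multilayer of noisy FitzHugh–Nagumo (FN) neurons. In order to keep it moderate, he mixed all-to-all and one-to-one couplings in the proportions $p$ and $1-p$. His calculation used a Gaussian closure that retains covariances only within and between adjacent layers. It indicated that the root-mean-square jitter $\sigma_{Om}$ and the correlation $s_{Om}$ on layer $m$ approach a fixed point independent of the input, with a correlation that increases with $p$.

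Linear theory without truncation gives a different picture. A common shift of the firing times meets no restoring force, so their mean diffuses while their differences stay bounded. The correlation then tends to 1. Linear descriptions of this type have been derived for coupled noisy waves [6], and covariances of the intervals along a synfire chain have been analyzed in Ref. [7].

The mixed architecture has a feature that neither approximation describes. For small $p$ the one-to-one coupling is suprathreshold by itself. A spike that has left the packet therefore keeps propagating, and may meet the others again. We ask what the deep-layer correlation becomes when these departures and encounters are taken into account. As far as we know, this question has not been considered. We answer it for alpha-function synapses, no intralayer couplings and weak noise, with $p$ of the order of the noise variance.

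The answer involves Brownian motions with asymmetric collisions. Sznitman and Varadhan [8] constructed the local-time process that corresponds to an even pair interaction. Karatzas, Pal and Shkolnikov [9] obtained asymmetric collisions from order-preserving lattice walks. Sasamoto and Spohn [10] obtained them from a repulsive nearest-neighbor potential with an explicit invariant measure. A related nonreciprocal two-body problem is treated in Ref. [11]. These results do not cover spikes, which overtake one another and interact through a kernel that is neither even nor odd. We therefore prove a limit theorem for an arbitrary Lipschitz, exponentially decaying pair interaction. It needs no invariant measure and allows negative collision weights.

Section II defines the network and states the two limit theorems. In Sec. III we evaluate the limit for FN neurons. Section IV gives the conclusions and their scope. The longer proofs are in Appendices A–C.

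## II. MULTILAYERS WITH LOCAL AND ALL-TO-ALL COUPLINGS

### A. Model

Neuron $j=1,\dots,N$ $(N\ge2)$ of layer $m\ge1$ obeys

$$\dot x_{mj}=F(x_{mj})-c\,y_{mj}+I_{mj}(t)+\xi_{mj}(t),\qquad \dot y_{mj}=b\,x_{mj}-d\,y_{mj},\tag{1}$$

$$I_{mj}(t)=w\Big[(1-p)\,\alpha(t-t_{m-1,j})+\frac pN\sum_k\alpha(t-t_{m-1,k})\Big].\tag{2}$$

Here $\alpha(t)=(t/5)e^{1-t/5}$ for $t\ge0$, and $\alpha(t)=0$ otherwise. The $\xi_{mj}$ are independent Gaussian white noises of intensity $\beta^2$. The firing time $t_{mj}$ is the first time at which $x_{mj}$ reaches $\theta$. We take the values of Ref. [5]:

$$F(x)=0.5\,x(x-0.1)(1-x),\quad b=0.015,\quad c=1,\quad d=0.003,\quad \theta=0.5,\quad w=0.1.\tag{3}$$

Reference [5] uses the alpha function for the external input and a sigmoid function of the voltage between layers. We use the alpha function for every synapse.

All neurons start from $(0,0)$ at time $-1/\beta$. The input times $t_{0j}$ are centered Gaussian variables, independent of the noise, with variance $\sigma_I^2$ and pairwise correlation $s_I$.

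Let $(x_0,y_0)$ be the noiseless response of a resting neuron to the current $w\alpha(t)$. Appendix C shows that $x_0$ first reaches $\theta$ at a time $\tau\in(5,8)$, with slope $v>0$. A trial is *successful up to layer $m$* if $|t_{nj}-t_{n-1,j}-\tau|<1$ for all $j$ and all $n\le m$. Over successful trials, $\sigma_{Om}^2$ denotes the variance of $t_{mj}$, and $s_{Om}$ the correlation coefficient of $t_{mj}$ and $t_{mk}$ for $j\ne k$. By exchangeability, $s_{Om}\ge-1/(N-1)$.

### B. Weak-noise theory

#### 1. Equations for the firing times

Let $\Phi(t,s)$ be the fundamental matrix of Eq. (1) linearized along $(x_0,y_0)$. Put $Z(t)=\Phi_{11}(\tau,t)/v$ for $t\le\tau$, and $Z(t)=0$ for $t>\tau$. As in the phase description of oscillators [12], define

$$D=\int Z(t)^2\,dt,\qquad \Gamma(g)=-w\int Z(t)\,\alpha(t+g)\,dt.\tag{4}$$

The rest state is linearly stable, so $\Gamma$ is Lipschitz and decays exponentially. Moreover,

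$$\Gamma(g)=0\quad(g\le-\tau),\qquad \Gamma'(0)=-1.\tag{5}$$

The first relation is causality. The second holds because $(\dot x_0,\dot y_0)$ solves the linearized equation with input $w\dot\alpha$.

We measure the coupling and the depth by numbers $K\ge0$ and $\ell>0$:

$$p=NDK\beta^2,\qquad m=\lfloor \ell/(D\beta^2)\rfloor.\tag{6}$$

**Theorem 1.** *Fix $N,K,\ell,\sigma_I,s_I$, and let $\beta\to0$ under Eq. (6). The probability of success tends to 1. There are constants $\tau_\beta\to\tau$ such that, over successful trials, $(t_{mj}-m\tau_\beta)_j$ converges in law, with its first and second moments, to $\phi(\ell)$, where*

$$d\phi_j=K\sum_{k\ne j}\Gamma(\phi_j-\phi_k)\,d\ell+dW_j,\qquad \phi_j(0)=t_{0j},\tag{7}$$

*and the $W_j$ are independent standard Brownian motions.*

The proof is in Appendix A.

#### 2. Deep layers

For any real $\kappa$, put $q_\pm=(1\pm\kappa)/2$. Consider ordered particles $X_1\le\dots\le X_N$ satisfying

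$$X_k(t)=X_k(0)+B_k(t)+q_+Y_{k-1}(t)-q_-Y_k(t).\tag{8}$$

The $B_k$ are independent standard Brownian motions, and $Y_0=Y_N=0$. Each other $Y_k$ is continuous, starts at zero, is nondecreasing, and grows only when $X_k=X_{k+1}$. A solution exists and is unique in law (Appendix B). For $\kappa=0$ it consists of ordered independent Brownian motions.

**Theorem 2.** *Let $\Gamma$ be any Lipschitz function with $|\Gamma(g)|\le Ce^{-a|g|}$ for some $a>0$. Let $\phi$ solve Eq. (7) from a square-integrable initial value independent of $W$. Define*

$$U(g)=\int_g^\infty[\Gamma(r)-\Gamma(-r)]\,dr,\qquad \kappa(K)=K\int_{-\infty}^\infty\Gamma(g)\,e^{-KU(|g|)}\,dg.\tag{9}$$

*As $\ell\to\infty$ with $N$ and $K$ fixed, the increasing rearrangement of $\phi(\ell)/\sqrt\ell$ converges in law, with its first and second moments, to $X(1)$. Here $X$ solves Eq. (8) with $X(0)=0$ and $\kappa=\kappa(K)$.*

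The proof is in Appendix B. Its main step shows that encounters of three or more spikes are negligible, however strong the interaction is.

#### 3. Jitter and correlation of the output

For $X(0)=0$, put $S=\sum_kX_k(1)$ and

$$\Sigma_N^2(\kappa)=\frac1N\sum_kE\,X_k(1)^2-\frac{(ES)^2}{N^2},\qquad 1+(N-1)\,s_N(\kappa)=\frac{\operatorname{Var}S}{N\,\Sigma_N^2(\kappa)}.\tag{10}$$

For an exchangeable vector, these formulas give the variance and the pairwise correlation. They involve only symmetric functions, so they are unaffected by ordering. Theorems 1 and 2 therefore yield

$$\lim_{\ell\to\infty}\lim_{\beta\to0}\frac{\sigma_{Om}^2}{\ell}=\Sigma_N^2(\kappa(K)),\qquad s_{O\infty}(K):=\lim_{\ell\to\infty}\lim_{\beta\to0}s_{Om}=s_N(\kappa(K)).\tag{11}$$

Neither limit depends on $\sigma_I$ or $s_I$. We have $S=\sum_kB_k(1)+\kappa\sum_kY_k(1)$, and the two sums are independent (Appendix B). Hence $\Sigma_N^2\ge\operatorname{Var}(S/N)\ge1/N$, and the jitter does not saturate.

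## III. CALCULATIONS FOR FN NEURONS

### A. Effects of $p$ and $\beta$

These two parameters enter $s_{O\infty}$ only through $K$.

**Theorem 3.** *For the parameters (3), $\kappa(K)<1$ for all $K\ge0$. It is negative for small $K>0$, and tends to 1 exponentially fast as $K\to\infty$. In particular, there is a $K_0>0$ such that $s_{O\infty}(K_0)=0$ for every $N$.*

*Proof.* Insert $\Gamma(g)+\Gamma(-g)=-U'(g)+2\Gamma(-g)$ in Eq. (9). Causality gives

$$\kappa(K)=1-e^{-KU(0)}+2K\int_0^\tau\Gamma(-g)\,e^{-KU(g)}\,dg.\tag{12}$$

Appendix C proves that

$$\Gamma\le0\ \text{ on }[-\tau,0],\qquad \int_{-\infty}^\infty\Gamma<0,\qquad \min_{[0,\tau]}U>0.\tag{13}$$

The first inequality gives $\kappa<1$. The second gives $\kappa'(0)<0$, while $\kappa(0)=0$. The third gives the exponential convergence. By continuity $\kappa$ has a positive zero, and $s_N(0)=0$. ∎

At $\kappa=1$ an encounter delays the later spike and leaves the earlier one unchanged. Thus the net effect of the excitatory coupling over many layers is a one-sided repulsion.

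### B. Effects of $N$

Take a matrix from the Gaussian unitary ensemble (GUE) whose entries have mean square modulus 1. Let $\lambda_k$ be the largest eigenvalue of its upper-left $k\times k$ block.

**Theorem 4.** *Assume the parameters (3), and take the limits in the order $\beta\to0$, $\ell\to\infty$, $K\to\infty$.*

*(a) For $N=2$,*

$$s_{O\infty}(K)=\frac{(\pi-2)\,\kappa(K)^2}{2\pi+(\pi-2)\,\kappa(K)^2}.\tag{14}$$

*This function is not monotone in $K$, and it tends to $(\pi-2)/(3\pi-2)$.*

*(b) For every fixed $N$, the ordered values of $(t_{mj}-m\tau_\beta)/\sqrt\ell$ converge jointly in law to $(\lambda_1,\dots,\lambda_N)$, and $s_{O\infty}(K)\to s_N(1)$.*

*(c) As $N\to\infty$,*

$$\Sigma_N^2(1)\sim\frac{2N}9,\qquad s_N(1)=-\frac{1-O(N^{-1/3})}{N-1}.\tag{15}$$

*Proof.* (a) The gap $g=X_2-X_1$ is a reflected Brownian motion of variance rate 2, and $Y_1$ is its reflection term. Both $g(1)$ and $Y_1(1)$ are distributed as the modulus of a centered Gaussian variable of variance 2. Hence $Eg(1)^2=2$ and $\operatorname{Var}S=2+2\kappa^2(1-2/\pi)$. Equation (10) reads

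$$s_2=\frac{\operatorname{Var}S-Eg(1)^2}{\operatorname{Var}S+Eg(1)^2},$$

which is Eq. (14). The remaining statements follow from Theorem 3.

(b) For $\kappa=1$, Skorokhod's reflection formula gives

$$X_k(1)=\max_{0=u_0\le\dots\le u_k=1}\ \sum_{i=1}^k[B_i(u_i)-B_i(u_{i-1})].$$

Baryshnikov [13] proved that these variables have the joint law of $(\lambda_k)$. The law of $X(1)$ and its moments are continuous in $\kappa\in[0,1]$ (Appendix B 1), so Theorem 3 gives the claim.

(c) Ledoux and Rider [14] proved $E(\lambda_k-2\sqrt k)^2\le Ck^{-1/3}$. Consequently,

$$\operatorname{Var}S\le C\Big(\sum_{k\le N}k^{-1/6}\Big)^2=O(N^{5/3}),\qquad \Sigma_N^2(1)=2N-\Big(\frac43\sqrt N\Big)^2+o(N).$$

Substitution in Eq. (10) gives Eq. (15). ∎

For each sufficiently wide network, $s_{O\infty}(K)$ is therefore negative at all sufficiently large $K$. The $k$th spike of the layer arrives near $m\tau_\beta+2\sqrt{k\ell}$, but the neuron that carries it is uniformly random. Two firing times thus behave like two draws without replacement from an almost fixed list.

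### C. Effects of the depth

At a fixed scaled depth, strong coupling does synchronize the layer.

**Proposition 5.** *For $\sigma_I=0$ and fixed $N$ and $\ell>0$, $\lim_{K\to\infty}\lim_{\beta\to0}s_{Om}=1$.*

*Proof.* Let $\bar\phi$ be the mean of the $\phi_j$, and $\Omega=\sum_j(\phi_j-\bar\phi)^2$. Fix a small $\delta>0$. By Eq. (5), the drift of $\Omega$ is at most $N-1-NK\Omega$ while $\Omega\le\delta$. Its variance rate is $4\Omega$. The drift of $e^{K\Omega/2}$ is then at most

$$\tfrac12K(N-1)(1-K\Omega)e^{K\Omega/2}\le NK.$$

So $\Omega$ reaches $\delta$ before $\ell$ with probability at most $(1+NK\ell)e^{-K\delta/2}$. Since $\Gamma$ is bounded, $E\,\Omega(\ell)^2=O(K^4)$. As $\delta$ is arbitrarily small, $E\,\Omega(\ell)\to0$.

If $\sigma^2$ and $s$ are the variance and the correlation of $\phi(\ell)$, then $E\Omega=(N-1)\sigma^2(1-s)$. The mean of the $W_j$ is independent of the differences $\phi_j-\phi_k$, so $\sigma^2\ge\operatorname{Var}\bar\phi\ge\ell/N$. Thus $s\to1$. ∎

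The limits $K\to\infty$ and $\ell\to\infty$ therefore do not commute for wide layers. At large $K$, the correlation first comes close to 1 and eventually becomes negative.

### D. Effects of the recovery variable

Set $c=0$ and keep the other parameters. Theorem 1 still holds, because its proof uses only the stability of the rest state and the transversal crossing. Now $Z>0$ for all $t\le\tau$, so $\Gamma<0$ on $(-\tau,\infty)$ and $U(\tau)<0$. Equation (12) gives $\kappa\to-\infty$, and the correlation for $N=2$ tends to 1. The GUE limit is thus due to the recovery variable. This example also shows that negative collision weights, $|\kappa|>1$, occur in the network.

## IV. CONCLUSIONS AND DISCUSSION

For the network (1)–(3), in the limit (6) followed by $\ell\to\infty$, we have obtained three conclusions.

(a) The correlation has a deep-layer limit independent of the input, as Ref. [5] proposed. The jitter has none, and grows as the square root of the depth.

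(b) The neuron, the synapse, $p$ and $\beta$ affect the limiting correlation only through the number $\kappa$. The correlation need not increase with $p$.

(c) As $p/\beta^2\to\infty$ the ordered firing times follow the GUE minor law, and wide layers become almost maximally anticorrelated.

These statements concern iterated limits. They do not describe the simulations of Ref. [5], which have sigmoid synapses, a few tens of layers, and mostly $p$ of order one. We have not estimated the depth at which Eq. (11) becomes accurate, and we expect it to grow exponentially with $K$. Intralayer couplings, and the behavior of $s_N(\kappa)$ as $|\kappa|\to\infty$ for $N\ge3$, remain to be studied.

## APPENDIX A: PROOF OF THEOREM 1

We write $O(\beta^\infty)$ for a quantity smaller than every power of $\beta$.

Consider one neuron that starts from rest at time $-T$, where $1/(2\beta)\le T\le\beta^{-3}$. Let it receive $w\alpha(t)+J(t)+\beta\dot W$, with $J$ deterministic and $\|J\|_2\le C\beta^2$. Let $\Delta$ be its firing time minus $\tau$, clipped to $[-1,1]$. We claim that, uniformly in $T$ and $J$,

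$$\begin{gathered}E\Delta=\delta_\beta-\int ZJ\,dt+o(\beta^2),\qquad \operatorname{Var}\Delta=D\beta^2+o(\beta^2),\\ E\Delta^4=O(\beta^4),\qquad P(|\Delta|=1)=O(\beta^\infty),\end{gathered}\tag{A1}$$

where $\delta_\beta=o(\beta)$ depends on neither $T$ nor $J$.

*The case $J=0$.* For some $a>0$ we have $|\Phi(t,s)|\le Ce^{-a(t-s)}$ when $s\le t\le\tau+1$. Put $\zeta(t)=\int_{-T}^t\Phi(t,s)\binom10dW(s)$. Let $G$ be the event that the supremum of $|\zeta|$ on $[-T,\tau+1]$, and its $1/3$-Hölder seminorm on $[\tau-1,\tau+1]$, are both at most $\beta^{-0.1}$. Gaussian tail bounds on unit intervals give $P(G^c)=O(\beta^\infty)$.

On $G$, variation of constants and a continuity argument give

$$(x,y)=(x_0,y_0)+\beta\zeta+O(\beta^{1.8})\quad\text{on }[-T,\tau+1].$$

The first crossing of $x_0$ is transversal, so $\Delta=O(\beta^{0.9})$. The equation $x(\tau+\Delta)=\theta$ then becomes $v\Delta+\beta\zeta_1(\tau)=O(\beta^{1.2})$. Since $|\Delta|\le1$ off $G$,

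$$\Delta=-\beta\int_{-T}^\tau Z\,dW+O(\beta^{1.2})\quad\text{in every }L^q,\ q<\infty.\tag{A2}$$

*Dependence on $T$.* Drive two neurons $x,x'$, with different starting times, by the same noise. On both good events, the difference of their states solves a linear equation whose matrix is within $O(\beta^{0.9})$ of the Jacobian along $(x_0,y_0)$. By Gronwall's inequality, $|x-x'|\le\epsilon:=e^{-c_1/\beta}$ on $[0,\tau+1]$, with $c_1>0$. Both firing times then lie between the times $\sigma_-$ and $\sigma_+$ at which $x$ first reaches $\theta-\epsilon$ and $\theta+\epsilon$.

Choose a fixed bounded neighborhood of $(\tau,x_0(\tau),y_0(\tau))$ in which the drift of $x$ is at least $v/2$. Let $\sigma$ be the first time after $\sigma_-$ at which $x=\theta+\epsilon$ or $(t,x,y)$ is outside this neighborhood. Optional stopping gives

$$E[\sigma-\sigma_-;\ \sigma_-\le\tau+1]\le4\epsilon/v.$$

On $G$ we have $\sigma=\sigma_+$. The two values of $E\Delta$ therefore differ by $O(\beta^\infty)$. Together with Eq. (A2), this proves Eq. (A1) for $J=0$.

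*General $J$.* By the Cameron–Martin formula, adding $J$ multiplies the law of the noise by

$$M=\exp\Big(\beta^{-1}\!\int_{-T}^{\tau+1}\! J\,dW-\tfrac12\beta^{-2}\!\int_{-T}^{\tau+1}\! J^2dt\Big)=1+\beta^{-1}\!\int_{-T}^{\tau+1}\! J\,dW+O(\beta^2),$$

where the error is in $L^2$. Equation (A2) gives $E[\Delta(M-1)]=-\int ZJ\,dt+O(\beta^{2.2})$. The other assertions of Eq. (A1) follow from $\|M-1\|_2=O(\beta)$ and the Cauchy–Schwarz inequality.

*The network.* Clip the input times to $[-1/(2\beta),1/(2\beta)]$, and clip each successive delay to $[\tau-1,\tau+1]$. Given the earlier layers, the neurons of layer $n$ are independent. With the origin of time at $t_{n-1,j}$, neuron $j$ is of the type above, with

$$J(t)=\frac{wp}N\sum_{k\ne j}[\alpha(t+t_{n-1,j}-t_{n-1,k})-\alpha(t)].$$

Set $\tau_\beta=\tau+\delta_\beta-(N-1)DK\beta^2\Gamma(0)$. By Eq. (A1), the increments of $t_{nj}-n\tau_\beta$ have conditional mean

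$$D\beta^2K\sum_{k\ne j}\Gamma(t_{n-1,j}-t_{n-1,k})+o(\beta^2).$$

Their conditional covariance is $D\beta^2\delta_{jk}+o(\beta^2)$, and their fourth moments are $O(\beta^4)$.

Equation (7) has bounded Lipschitz coefficients, so the diffusion approximation theorem [15, Theorem 7.4.1] gives convergence in law. Burkholder's inequality bounds the fourth moments of the centered times uniformly, and hence the first two moments converge.

Finally, the probability that any clipping occurs is $O(\beta^\infty)$. Both the clipped times and the times in successful trials have moments at most polynomial in $1/\beta$. Replacing clipping by conditioning on success thus changes none of the limits. ∎

## APPENDIX B: PROOF OF THEOREM 2

We absorb $K$ into $\Gamma$ and write $t$ for $\ell$. Constants may depend on $N$ and $\Gamma$.

### 1. The limiting process

The gaps $g_k=X_{k+1}-X_k$ of Eq. (8) obey

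$$g=g(0)+\nabla B+RY,\qquad (RY)_k=Y_k-q_+Y_{k-1}-q_-Y_{k+1},\tag{B1}$$

where $(\nabla B)_k=B_{k+1}-B_k$. The matrix $R+R^T$ equals the covariance matrix of $\nabla B(1)$. This is the *skew-symmetry condition*. Since that matrix is positive definite, $R$ and $R^T$ are *completely-$\mathcal S$*: every principal submatrix maps some positive vector to a positive vector. The following results therefore apply for every real $\kappa$.

**(R1)** [16] For completely-$\mathcal S$ $R$, Eq. (B1) has a weak solution from every point of the orthant, and the law of $(g,Y)$ is unique. The process is strong Markov, its law depends continuously on the starting point, and it spends zero time on the boundary.

**(R2)** [17, Theorem 5.1] For such $R$, let continuous paths satisfy $g=f+RY\ge0$, with $Y_k$ nondecreasing and growing only when $g_k=0$. On every interval, the oscillations of $g$ and $Y$ are at most $C(R)$ times the oscillation of $f$.

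**(R3)** [18, Theorem 1.1] Under skew symmetry, the process started in the interior almost surely never meets the intersection of two faces. See Ref. [19] for the passage to the orthant form.

The process $\nabla B$ remains a Brownian motion when the whole path of $\sum_kB_k$ is added to the filtration. Applying (R1) conditionally shows that $(g,Y)$ is independent of $\sum_kB_k$. This determines the law of $X$.

For $\kappa\in[0,1]$, the matrix $I-R$ is nonnegative, with spectral radius $2\sqrt{q_+q_-}\cos(\pi/N)<1$. The one-dimensional reflection formula gives, componentwise,

$$\operatorname{Osc}Y\le\operatorname{Osc}\nabla B+(I-R)\operatorname{Osc}Y,\qquad\text{so}\qquad \operatorname{Osc}Y\le R^{-1}\operatorname{Osc}\nabla B.$$

This gives tightness and moment bounds uniformly in $\kappa\in[0,1]$. Limits of solutions are solutions, so uniqueness yields the continuity in $\kappa$ used in Theorem 4.

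### 2. Pair encounters

Let $V_1\le\dots\le V_N$ be the ordered $\phi_j$, and now let $g_k=V_{k+1}-V_k$. The decomposition of ranked Brownian motions [19, Eq. (4)] and Girsanov's theorem give

$$dV_k=dB_k+\sum_{l\ne k}\Gamma(V_k-V_l)\,dt+\tfrac12dL_{k-1}-\tfrac12dL_k.\tag{B2}$$

Here $L_0=L_N=0$, and $L_k$ is the local time carried by $\{g_k=0\}$. We measure pair and triple encounters by the additive functionals

$$A(t)=\sum_{k=1}^{N-1}\Big[L_k(t)+\int_0^te^{-ag_k}ds\Big],$$

$$H(t)=\sum_{k=1}^{N-2}\int_0^te^{-a(g_k+g_{k+1})}\,(ds+dL_k+dL_{k+1}).$$

Their means are bounded uniformly in the starting point $z$ for each $t$, by (R2) applied to Eq. (B2). We shall also use Kac's moment inequality, which follows from the Markov property:

$$\sup_zE_zA(t)^n\le n!\,\big(\sup_zE_zA(t)\big)^n,\quad\text{and likewise for }H.\tag{B3}$$

Call a continuous adapted process $\varepsilon$ a *remainder* if $\varepsilon(0)=0$ and, for all starting points and bounded stopping times $\sigma$,

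$$E\sup_{t\le\sigma}|\varepsilon(t)|\le C\big(1+EH(\sigma)+\sqrt{EA(\sigma)}\big).\tag{B4}$$

Let $f$ be continuous with $|f(g)|\le Ce^{-ag}$. Define $\chi$ by $\chi(\infty)=0$ and

$$\chi'(g)=-e^{U(g)}\int_g^\infty fe^{-U}.$$

Then $\chi''-U'\chi'=f$ and $|\chi|+|\chi'|\le Ce^{-ag}$.

The gap $g_k$ has variance rate 2 and drift $-U'(g_k)+O(e^{-ag_{k-1}}+e^{-ag_{k+1}})$, where absent gaps are taken to be infinite. Its local-time terms are $dL_k-\frac12dL_{k-1}-\frac12dL_{k+1}$. In Itô's formula for $\chi(g_k)$, all terms due to the neighboring gaps are therefore bounded by $CH$. The martingale term has quadratic variation at most $CA$. With $Y_k=e^{U(0)}L_k$, we obtain

$$\int_0^tf(g_k)\,ds=Y_k(t)\int_0^\infty fe^{-U}dg+\text{remainder}.\tag{B5}$$

Apply this to $f(g)=\Gamma(\pm g)$ in Eq. (B2). Interactions between nonadjacent ranks contribute at most $CH$. The coefficients of $Y_k$ in $V_{k+1}$ and in $V_k$ are, respectively,

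$$\tfrac12e^{-U(0)}+\int_0^\infty\Gamma(g)e^{-U}dg,\qquad -\tfrac12e^{-U(0)}+\int_0^\infty\Gamma(-g)e^{-U}dg.$$

Their sum is $\kappa$, and their difference is $e^{-U(0)}-\int_0^\infty U'e^{-U}=1$. Hence

$$V_k=V_k(0)+B_k+q_+Y_{k-1}-q_-Y_k+\varepsilon_k,\tag{B6}$$

with a remainder $\varepsilon$.

By (R2), $|Y(\sigma)|\le C\sup_{t\le\sigma}(|B|+|\varepsilon|)$. Combine this with Eq. (B5) for $f=e^{-ag}$, and absorb the square root in Eq. (B4). For $\sigma\le Tr^2$ this gives

$$EA(\sigma)\le C\big(1+\sqrt T\,r+EH(\sigma)\big).$$

In particular, if $T$ is fixed, $r\to\infty$ and $EH(\sigma)=o(r)$, then

$$EA(\sigma)=O(r),\qquad E\sup_{t\le\sigma}|\varepsilon|=o(r),\qquad E\sup_{t\le\sigma}|V-V(0)|\le C\sqrt T\,r+o(r).\tag{B7}$$

**Lemma 6.** *Let $r\to\infty$ and $V(0)/r\to z$. Let $\sigma\le Tr^2$ be stopping times with $EH(\sigma)=o(r)$. Continue $V$ after $\sigma$ by a solution of Eq. (8). Then $V(r^2\,\cdot)/r$ converges in law, locally uniformly, to the solution of Eq. (8) from $z$.*

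*Proof.* Continue $B$ and $Y$ as well, and freeze $\varepsilon$ at $\sigma$, so that Eq. (B6) holds at all times. After rescaling, $\varepsilon\to0$ by Eq. (B7), and $(V,B,Y)$ is tight by (R2).

Every limit satisfies Eq. (8). Its $B$ is a Brownian motion in the joint filtration, because independence of future increments from the past passes to the limit. If a limiting gap is positive on a compact interval, so are the approximating gaps, and the corresponding $Y_k$ is constant there. Uniqueness identifies the limit. ∎

### 3. Triple encounters

**Lemma 7.** $\sup_zE_zH(r^2)=o(r)$ *as* $r\to\infty$.

*Proof.* We use induction on $N$. For $N\le2$ we have $H=0$, so let $N\ge3$. Put $\rho=V_N-V_1$ and $\sigma_\delta=\inf\{t:\rho\le\delta r\}$. Step 1 adapts the splitting into subsystems used in Ref. [9] to exclude triple collisions.

*Step 1. For fixed $\delta,T>0$,*

$$\sup_zE_zH(Tr^2\wedge\sigma_\delta)=o(r).\tag{B8}$$

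Put $\epsilon=\delta/N$. Before $\sigma_\delta$, some gap is at least $\epsilon r$, and it divides the particles into two groups. Run a *round*, which ends when this gap falls to $\epsilon r/2$ or when a time $\eta r^2$ has elapsed. The constant $\eta\le1$ is chosen below.

Compare the round with the system in which the two groups do not interact. The drifts differ by $O(e^{-a\epsilon r/2})$, so the Girsanov density is $1+o(1)$ in $L^2$, uniformly in the starting point. During the round,

$$H\le H'+H''+Ce^{-a\epsilon r/2}(r^2+A'+A''),$$

where primes refer to the two groups. In the decoupled system the right side is $o(r)$ in $L^2$, by the induction hypothesis and Eqs. (B3) and (B7). By Cauchy–Schwarz, the mean increase of $H$ in a round of the true system is $o(r)$.

Apply the last estimate of Eq. (B7) to each decoupled group. It shows that the round ends early with probability at most $C\sqrt\eta/\epsilon+o(1)$, and the same bound follows for the true system. Choose $\eta$ so that this is below $1/2$ for large $r$. Start a new round after each one, choosing the gap afresh. The mean number of rounds begun before $Tr^2\wedge\sigma_\delta$ is at most $2\lceil T/\eta\rceil$. This proves Eq. (B8).

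*Step 2. There are $T\ge1$ and $\delta\in(0,1)$ such that, for large $r$ and every starting point with $r\le\rho\le2r$,*

$$P\Big(\sup_{t\le Tr^2}\rho>2r,\ \ \sigma_\delta>Tr^2\Big)\ge\frac34.\tag{B9}$$

First consider the limiting process, started with $1\le\rho\le2$. Choose a positive vector $u$ with $R^Tu>0$. Equation (B1) gives $u\cdot g\ge u\cdot\nabla B$. For large $T$, the probability that $\sup_{t\le T}\rho>2$ therefore exceeds $0.9$, uniformly in the starting point.

By (R1), the process is in the interior at arbitrarily small times. The Markov property and (R3) then show that $\rho$ never vanishes. The function $z\mapsto P_z(\inf_{t\le T}\rho>\delta)$ is lower semicontinuous, and it increases to 1 as $\delta\downarrow0$. The starting points form a compact set modulo translation, so some $\delta$ makes this function exceed $0.9$ on the whole set.

The intersection of the two events is open in path space and has probability above $0.8$. By Step 1, Lemma 6 applies with $\sigma=Tr^2\wedge\sigma_\delta$. On the event in question, the continued process equals the true one up to time $Tr^2$. The portmanteau theorem and compactness give Eq. (B9).

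*Step 3. Iteration over scales.* Let $h_1(r)$ be the supremum, over starting points, of the mean of $H$ at the first time when $\rho\ge r$. It is finite. Indeed, the drift is bounded, so in each unit of time the width reaches $r$ with a probability bounded below.

To reach the width $2r$, first wait until $\rho\ge r$. Then run for the time $Tr^2\wedge\sigma_\delta$, and start again if $2r$ has not been reached. Steps 1 and 2 give

$$h_1(2r)\le h_1(r)+o(r)+\tfrac14h_1(2r),\qquad\text{that is,}\qquad \frac{h_1(2r)}{2r}\le\frac23\,\frac{h_1(r)}r+o(1).$$

Iteration along powers of 2 and monotonicity give $h_1(r)=o(r)$.

Now let $h_2(r)=\sup_zE_zH(r^2)$. Run until $\rho=r$ or until time $r^2$. The mean increase of $H$ is at most $h_1(r)$ if initially $\rho\le r$. Otherwise it is $o(r)$, by Step 1 with $\delta=1$. If time remains, run for the time $Tr^2\wedge\sigma_\delta$ of Step 2. With probability at least $3/4$ this takes us beyond $r^2$. Therefore

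$$h_2(r)\le h_1(r)+o(r)+\tfrac14h_2(r),$$

and $h_2(r)=o(r)$. ∎

### 4. Completion of the proof

For a fixed initial value, Lemmas 6 and 7, with $\sigma=r^2=\ell$ and $z=0$, give the convergence in law. Conditioning extends it to random initial values.

By Eq. (B2), $|V(\ell)-V(0)-B(\ell)|\le CA(\ell)$. Equations (B3) and (B7) show that $(V(\ell)-V(0))/\sqrt\ell$ has bounded moments of every order for $\ell\ge1$. Since $V(0)/\sqrt\ell\to0$ in $L^2$, the first and second moments converge. ∎

## APPENDIX C: DERIVATION OF EQ. (13)

Let $\alpha_1(t)=\int_0^t\alpha$ and $\alpha_2(t)=\int_0^t\alpha_1$. For $t\ge0$ we have $\alpha_1(t)=5e[1-(1+t/5)e^{-t/5}]$. We shall use

$$\alpha_1(5)<3.6,\qquad \alpha_1(8)>6.45,\qquad \alpha_2(5)=25(3-e)>7.04,\qquad \alpha>0.87\ \text{ on }[3,8].$$

In convolutions, all functions vanish for negative arguments.

### 1. The upstroke

Consider the maximal interval $(0,t_1)$, with $t_1\le8$, on which $\dot x_0>0$ and $x_0<0.5$. It is nonempty because $\ddot x_0(0+)>0$. On this interval $y_0\ge0$ and

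$$-\min(0.05x_0,\ 0.00125)\le F(x_0)\le0.1x_0.$$

We have $x_0(t)<0.1t$. For $t>5$ this is immediate. At a first time of equality $t\le5$, convexity of $\alpha_1$ on $[0,5]$ would give the contradiction

$$x_0(t)\le0.005t^2+0.1\alpha_1(t)\le0.097t.$$

It follows that $y_0\le0.00075t^2$, and then

$$\dot x_0\ge(0.02-0.005-0.00375)\,t>0\quad(t\le5),$$

$$\dot x_0\ge0.087-0.00125-0.048>0\quad(5\le t\le8).$$

If the threshold were not reached before time 8, we would have $x_0(8)\ge0.645-0.01-0.128>0.5$, which is impossible. Thus $5<\tau<8$ and $v>0$.

### 2. The response function

Put $P(s)=\Phi_{11}(\tau,\tau-s)$ and $Q(s)=-\Phi_{12}(\tau,\tau-s)$ for $s\ge0$. They solve

$$P'=(\nu-0.05)P-bQ,\qquad Q'=P-dQ,\qquad P(0)=1,\quad Q(0)=0.$$

Here $\nu(s)=1.1x_0-1.5x_0^2$, evaluated at time $\tau-s$. It vanishes for $s\ge\tau$, and on $[0,\tau]$ it satisfies

$$0\le\nu(s)\le\min\{0.11(\tau-s),\ 0.202\}.\tag{C1}$$

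For $\nu=0$ the solution is

$$Q_0(s)=e^{-0.0265s}\,\frac{\sin\omega s}{\omega},\qquad P_0=Q_0'+dQ_0,\qquad \omega^2=0.01444775.$$

We have $\int_0^\infty P_0=1/5.05$. Also $P_0>0$ on $[0,8]$, because $\cos8\omega>0.57>8\times0.0235$.

Variation of constants gives $P=P_0+P_0*(\nu P)$ and $Q=Q_0+Q_0*(\nu P)$. Hence $P>0$ and $Q\ge0$ on $[0,8]$, and there $P'\le0.152P$. By convexity of the exponential for $5\le\tau\le8$,

$$0<P(s)\le e^{0.152\tau}\le2.14+0.42(\tau-5)\qquad(0\le s\le\tau).\tag{C2}$$

Since $\Gamma(g)=-(w/v)(P*\alpha)(\tau+g)$, the first inequality of Eq. (13) follows.

Let $\Psi=P_0*\alpha_1$ and $\Lambda=P*\alpha_1$. Then

$$\Lambda(t)=\Psi(t)+\int_0^\tau\nu(s)P(s)\,\Psi(t-s)\,ds,\qquad 0<\Psi(\infty)=\frac{5e}{5.05}<2.7.\tag{C3}$$

Thus $\int\Gamma=-(w/v)\Lambda(\infty)<0$, which is the second inequality. Equation (9) becomes

$$\frac vw\,U(g)=\Lambda(\tau+g)+\Lambda(\tau-g)-\Lambda(\infty).\tag{C4}$$

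### 3. Positivity of $U$

The function $Q_0$ is log-concave on $(0,16]$, and $Q_0(s)/s$ decreases on $(0,5]$. Also $Q_0(5)>4.1$ and $Q_0(16)>5$. Therefore $Q_0(s)\ge0.82\min(s,5)$ on $[0,16]$. On the same interval, $\int_0^sP_0=Q_0(s)+d\int_0^sQ_0\ge Q_0(s)$. Convolution with $\alpha$ gives

$$\Psi(t)\ge\psi(t):=0.82\,[\alpha_2(t)-\alpha_2(t-5)]\qquad(t\le16).$$

The function $\psi$ is nonnegative and nondecreasing. Since $\alpha(t)/t$ decreases, so does $\alpha_2(t)/t^3$. Hence $\psi(t)\ge0.046t^3$ on $[0,5]$. On $[5,8]$ we have $\psi'(t)\ge0.82\int_{t-2}^t\alpha>1$, so $\psi(\tau)\ge5.75+(\tau-5)$.

Let $0\le g\le\tau$. Then $\tau+g<16$ and $\Lambda(\tau-g)\ge0$. Substituting $t=\tau-s$ in Eq. (C3), and using Eqs. (C1), (C2) and (C4), we find

$$\frac vw\,U(g)\ge\psi(\tau)-2.7-[2.14+0.42(\tau-5)]\int_0^\infty0.11\,t\,(2.7-0.046t^3)_+\,dt.$$

The integral equals $0.0891\,(2.7/0.046)^{2/3}<1.35$. Consequently,

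$$\frac vw\,U(g)\ge(3.05-2.889)+(1-0.567)(\tau-5)>0.16.$$

This is the third inequality of Eq. (13). ∎
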